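# Exact Stepsize Thresholds for Incremental Gradient Algorithms without a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant stepsize, the incremental gradient method can come to rest only at a point where all the partial objective functions are stationary. Solodov proved convergence to such points under a growth condition on the gradients, with a stepsize inversely proportional to the growth constant. We show that, near a local minimizer of a sum of $K$ real analytic functions, the growth condition can be removed altogether, and we determine the admissible stepsizes exactly. If the Hessians of the partial functions are bounded above by $L$, the threshold is $(1-\cos(\pi/K))/L$ when the order may change between epochs. It is $(1-\cos(2\pi/K))/L$ for a fixed order and $K\ge6$. The minimizer may be degenerate and nonisolated, and it may be a saddle point of every partial function. Above these thresholds the method can diverge on strongly convex quadratics in the plane. We also find the optimal order of the stepsize when a growth constant is available.

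**Keywords:** incremental gradient methods, constant stepsize, strong growth condition, Lyapunov functions, Lipschitz stratifications

## 1. Introduction

The subject of this paper is the finite-sum problem

$$\min_{x\in\Re^n} f(x):=\sum_{j=1}^K f_j(x), \tag{1.1}$$

where the partial functions $f_j$ are smooth and possibly nonconvex. In neural network training, $f_j$ is the error on one sample or one batch. It is real analytic when the activation and loss functions are. We study the incremental gradient algorithm (IGA) with a constant stepsize.

**Algorithm 1.1 (IGA).** *Fix $\eta>0$ and $x^0\in\Re^n$. In epoch $i$, select an ordering $j_0,\dots,j_{K-1}$ of $1,\dots,K$ and compute*

$$z^0=x^i,\qquad z^{k+1}=z^k-\eta\nabla f_{j_k}(z^k)\quad(k=0,\dots,K-1),\qquad x^{i+1}=z^K .$$

The method is *cyclic* if the ordering is $1,\dots,K$ in every epoch. The points $z^k$ are its *minor iterates*.

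Solodov [17] showed that bounded cyclic IGA sequences have an accumulation point at which $\|\nabla f\|=O(\eta)$. Exact convergence fails in general [8]. Indeed, if the minor iterates converge to $x^*$, then necessarily

$$\nabla f_1(x^*)=\dots=\nabla f_K(x^*)=0. \tag{1.2}$$

We call such a point a *rest point*. It is a *minimizing rest point* if it is also a local minimizer of $f$. To obtain exact convergence, Solodov [17, Theorem 2.3] and Tseng [19] imposed a quantitative version of (1.2), which in [17] reads

$$\sum_{j=1}^K\|\nabla f_j(x)\|\le\rho\,\|\nabla f(x)\|. \tag{1.3}$$

For $L$-Lipschitz gradients, the stepsize allowed in [17] is of order $1/(\rho KL)$.

Conditions of this kind, now called strong growth conditions, have become standard for stochastic and reshuffled gradient methods [4, 15, 21]. The admissible stepsize in these results deteriorates with the growth constant. Convexity of every $f_j$ can replace (1.3) [9], but the general nonconvex estimates contain an error term that vanishes only with the stepsize [9]. Analyticity gives convergence for descent methods [1] and for reshuffling with diminishing stepsizes [7]. With persistent errors, the related analysis of [3] gives convergence to a neighborhood of the stationary set.

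The gap between (1.2) and (1.3) appears in the smallest networks. For one hidden unit and two conflicting samples, take

$$f_{1}(a,w)=\tfrac12(a\tanh w-1)^2,\qquad f_2(a,w)=\tfrac12(a\tanh w+1)^2 .$$

The origin is a minimizing rest point and a saddle point of both partial functions. Condition (1.3) fails in each of its neighborhoods, for every $\rho$.

Two questions arise. Is the necessary condition (1.2) already sufficient at a local minimizer? If so, how large may the stepsize be?

We call a minimizing rest point $x^*$ *attracting* if the following holds for every neighborhood $U$ of $x^*$. Whenever $x^0$ is close enough to $x^*$, the minor iterates remain in $U$ and converge to a minimizing rest point with objective value $f(x^*)$, and $\sum_i\sum_j\|\nabla f_j(x^i)\|^2<\infty$.

In Section 3 we prove that, for analytic $f_j$ with $\nabla^2f_j(x^*)\preceq LI$, every minimizing rest point is attracting provided that

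$$\begin{aligned}
\eta L&<1-\cos(\pi/K)&&\text{for arbitrary orderings (Theorem 3.1)},\\
\eta L&<1-\cos(2\pi/K)&&\text{for the cyclic ordering and }K\ge6\text{ (Theorem 3.2)}.
\end{aligned}$$

Neither constant can be increased (Theorem 3.3). For $K=1$ the first bound is the classical $\eta<2/L$. We are not aware of earlier statements of these thresholds for $K>1$, even for quadratic functions. When (1.3) does hold, the optimal local stepsize has order $1/(KL\min\{\sqrt\rho,K\})$ (Theorem 3.4), in place of $1/(\rho KL)$. Examples show that analyticity cannot be weakened to finite smoothness, and that sampling with replacement has no positive threshold at all.

A single step may move away from $x^*$, so stability must come from cancellation over a whole epoch. This is suggested by the backward error analysis of Smith et al. [16], in which a reshuffled epoch follows, on average and for small $\eta$, the gradient flow of $f+\frac\eta4\sum_j\|\nabla f_j\|^2$. For a given ordering, however, there are nongradient terms of the same order in $\eta$. We control them with a Lyapunov function constructed in Section 2. The construction rests on the Lipschitz stratifications of Mostowski and Parusiński [10, 12, 13], which Lai and Song [6] have used to study subgradient sequences with decreasing stepsizes.

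Our notation is as follows. Norms are Euclidean or operator norms. The letter $C$ and the symbol $O(\cdot)$ refer to constants that may depend on the problem but not on the points involved. We put $\ell(t):=\ln(1/t)$, with $t\,\ell(|t|):=0$ at $t=0$, and we often use that

$$t\,\ell(|t|)=t\,\ell(r)+O(r)\qquad\text{when }|t|=O(r). \tag{1.4}$$

The trigonometric constants come from the discrete Wirtinger inequality.

**Lemma 1.1 ([5]).** *If $\{w_k\}\subset\Re^n$ has period $P\ge2$ and mean zero, then, with sums taken over one period,*

$$\tfrac12\sum_k\|w_{k+1}-w_k\|^2\ge\big(1-\cos(2\pi/P)\big)\sum_k\|w_k\|^2 .$$

## 2. A Lyapunov function

The derivative of a homogeneous function $h$ along the gradient of $\frac12\|x\|^2$ is a multiple of $h$. In this section we construct a substitute for $\frac12\|x\|^2$ that acts similarly on any finite family of analytic functions. Only Proposition 2.1 is needed afterwards. For the basic properties of bounded subanalytic sets, including cell decomposition, see [2, 20].

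A *stratification* of a compact subanalytic set $X\subset\Re^N$ is a chain of compact subanalytic sets $\emptyset\ne X^0\subset\dots\subset X^N=X$ in which each $X^d\setminus X^{d-1}$ is empty or a $C^2$ submanifold of dimension $d$. Here $X^{-1}=\emptyset$. The connected components of these manifolds are the *strata*. Let $T_x$ be the tangent space of the stratum through $x$, let $P_x$ be the orthogonal projection onto it, and let $Q_x:=I-P_x$. A vector field $V$ is *tangent* if $V(x)\in T_x$ throughout its domain.

We use the following theorem (see [13] or [11, Theorem 2.6], together with [12, Proposition 1.5]). Given finitely many subanalytic subsets of $X$, there is a stratification in which each of them is a union of strata and which has the extension property:

**(E)** *If $X^{d-1}\subset W\subset X^d$, every tangent field on $W$ with Lipschitz constant $M$ extends to a tangent field on $X^d$ with Lipschitz constant $CM$.*

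Including a point among the given subsets ensures $X^0\neq\emptyset$. Repeated use of (E) extends the field to all of $X$. We need a refinement similar to [6, Theorem 2.5].

**Lemma 2.1.** *The stratification can be chosen so that each stratum of dimension $0<d<N$ is the graph of a map with bounded derivative over an open subset of a coordinate $d$-plane.*

**Proof:** We treat $d=N-1,\dots,1$ in turn. Every $d$-dimensional subspace is a graph of slope at most $C$ over some coordinate plane. Partition $X^d\setminus X^{d-1}$ accordingly, and decompose each part into cells, listing the coordinates of its plane first. The $d$-dimensional cells are open in $X^d$ and are graphs of the required kind.

Their complement $Y$ in $X^d$ is compact, has dimension less than $d$, and contains $X^{d-1}$. Replace $X^0,\dots,X^{d-1}$ by a stratification of $Y$ that satisfies (E) and in which these sets are unions of strata. Each new stratum lies in an old one, and the tangent spaces are unchanged outside $Y$. At levels $d$ and above, the set $W$ in (E) contains $Y$, so the old extensions still serve. □

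Let $X$ now be a closed ball, stratified in this way. List the strata of dimension less than $N$ as $S_1,\dots,S_m$, in order of nondecreasing dimension. The sets $A_i:=S_1\cup\dots\cup S_i$ are compact, and $\overline{S_i}\setminus S_i\subset A_{i-1}$, where $A_0:=\emptyset$. Put

$$\delta_i(x):=\operatorname{dist}(x,A_i)\quad(i\ge1),\qquad \delta_0:\equiv3\operatorname{diam}X,$$

and let $p_i(x)$ be any point of $A_i$ nearest to $x$. We write $\partial_\tau Q$ for the derivative of $Q$ along a stratum in the direction $\tau$. The symmetry of the second fundamental form says that $(\partial_\tau Q)e=(\partial_eQ)\tau$ for tangent vectors $\tau,e$.

**Lemma 2.2.** *There is $\kappa>0$ such that the following hold, with $p\in S_i$ in (a)–(c).*

*(a) $\|Q_qP_p\|\le C\|p-q\|/\delta_{i-1}(p)$ for all $q\in X$.*

*(b) For a unit vector $\tau\in T_p$ we have $\|\partial_\tau Q\|\le C/\delta_{i-1}(p)$. Moreover, $\|(\partial_\tau Q)V(p)\|\le M$ for every $M$-Lipschitz tangent field $V$ on $X$.*

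*(c) Any $q\in S_i$ with $\|p-q\|\le\kappa\delta_{i-1}(p)$ is joined to $p$ by a curve in $S_i$ of length $O(\|p-q\|)$. For all $q\in S_i$,*
$$\|Q_p(q-p)\|\le C\|q-p\|^2/\delta_{i-1}(p).$$

*(d) On the set $\{\delta_i<\kappa\delta_{i-1}\}$, the function $\frac12\delta_i^2$ is $C^2$, with Hessian $Q_{p_i}+O(\delta_i/\delta_{i-1})$.*

**Proof:** For an $M$-Lipschitz tangent field,

$$\|Q_qV(p)\|=\|Q_q(V(p)-V(q))\|\le M\|p-q\|.$$

Differentiation in $q$ gives the second claim of (b). To get (a), use (E) to extend the field that vanishes on $A_{i-1}$ and equals a given unit vector of $T_p$ at $p$. For $q\in S_i$ we have $\|Q_q-Q_p\|=\|Q_qP_p\|$, so the first claim of (b) follows.

For (c), project $p$ and $q$ to the plane of Lemma 2.1 and lift the segment between the projections, starting at $p$. The lift has length at most $C\|p-q\|<\delta_{i-1}(p)$ if $\kappa$ is small. It therefore cannot reach $\overline{S_i}\setminus S_i$, and it ends at $q$. Integrating the bound on $\|Q_y-Q_p\|$ along the lift proves the inequality. When $\|p-q\|>\kappa\delta_{i-1}(p)$, the inequality is trivial.

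In (d), any two nearest points $p,q$ to $x$ lie in $S_i$. By (c),

$$\|q-p\|^2=2\langle x-p,q-p\rangle\le C\kappa\|q-p\|^2 .$$

After decreasing $\kappa$, the nearest point is thus unique, and hence continuous in $x$. The shape operator $\mathcal A$ of $S_i$ in the normal direction $x-p$ has norm $O(\delta_i/\delta_{i-1})$ by (b). The implicit function theorem gives $Dp_i=(I-\mathcal A)^{-1}P_p$, and the Hessian in question is $I-Dp_i$. □

Let $\sigma_i$ be a regularized distance to $A_{i-1}$ [18, Chapter VI]. It is smooth off $A_{i-1}$ and can be scaled so that

$$\delta_{i-1}/C\le\sigma_i\le\kappa\delta_{i-1}/2,\qquad\|\nabla\sigma_i\|\le C,\qquad\|\nabla^2\sigma_i\|\le C/\sigma_i .$$

We take $\sigma_1$ constant. Fix a smooth $\chi\ge0$ on $(0,\infty)$ with $\chi(t)=\ell(t)$ for $t\le1/2$ and $\chi(t)=0$ for $t\ge1$. For any positive $\sigma\le\sigma_i$ obeying the same derivative bounds, define

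$$\Psi_i[\sigma]:=\tfrac12\delta_i^2\,\chi(\delta_i/\sigma)\ \text{ off }A_i,\qquad\Psi_i[\sigma]:=0\ \text{ on }A_i .$$

The first and second derivatives of $\chi(\delta_i/\sigma)$ are $O(\delta_i^{-1})$ and $O(\delta_i^{-2})$. By Lemma 2.2(d), $\Psi_i[\sigma]$ is therefore $C^1$, its gradient vanishes on $A_i$, and off $A_i$

$$\|\nabla\Psi_i[\sigma]\|\le C\sigma,\qquad\nabla^2\Psi_i[\sigma]=\max\{\ln(\sigma/\delta_i),0\}\,Q_{p_i}+O(1). \tag{2.1}$$

We abbreviate $\Psi_i:=\Psi_i[\sigma_i]$.

**Lemma 2.3.** *Let $F=\Psi_1+\dots+\Psi_i+\Theta$, where $\nabla\Theta$ is Lipschitz. For $x,q\in X$ and $r:=\|x-q\|>0$,*

$$\|\nabla F(x)-\nabla F(q)\|\le r(\ell(r)+C). \tag{2.2}$$

*If in addition $q\in A_i$ and $x-q\perp T_q$, then*

$$\nabla F(x)-\nabla F(q)=\ell(r)(x-q)+O(r). \tag{2.3}$$

**Proof:** The functions $\sigma_l^r:=r\sigma_l/(r+\sigma_l)$ are comparable to $\min\{\delta_{l-1},r\}$ and obey the derivative bounds uniformly in $r$. By (2.1), at the cost of an error $O(r)$ we may replace $F$ by

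$$\tilde F:=\sum_{l\le i}\big(\Psi_l-\Psi_l[\sigma_l^r]\big).$$

At a point $y\notin A_i$ with $\|y-q\|\le2r$, (2.1) yields

$$\nabla^2\tilde F(y)=\sum_{l\le i}\omega_lQ_{p_l(y)}+O(1),\qquad\omega_l:=\ln\frac{\max\{\delta_{l-1}(y),r\}}{\max\{\delta_l(y),r\}}\ge0 .$$

The sum of the $\omega_l$ telescopes and is at most $\ell(r)+C$. Hence $\|\nabla^2\tilde F(y)\|\le\ell(r)+C$.

Under the additional assumptions, $\delta_i(y)\le2r$, so $\sum_l\omega_l=\ell(r)+O(1)$. Furthermore,

$$\|P_{p_l(y)}(x-q)\|\le r\,\|Q_qP_{p_l(y)}\|\le Cre^{-\omega_l}.$$

This is trivial if $\omega_l\le\ln2$. Otherwise $p_l(y)\in S_l$ and $\delta_{l-1}(p_l(y))\ge\delta_{l-1}(y)/2$, so Lemma 2.2(a) applies. Since $\omega e^{-\omega}\le1$, we obtain

$$\nabla^2\tilde F(y)(x-q)=\ell(r)(x-q)+O(r).$$

The set $A_i$ is subanalytic and has measure zero, so almost every translate of the segment $[q,x]$ meets it in finitely many points. Integrate the two Hessian estimates along such translates and pass to the limit. □

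**Lemma 2.4.** *For $x\in S_i$ and $q_1,\dots,q_{i-1}\in A_{i-1}$, there are $e\in T_x$ and $e_l\in T_{q_l}$ with*

$$e-e_l=\ell(\|x-q_l\|)(x-q_l)+O(\|x-q_l\|),\qquad\|\partial_eQ\|\le C .$$

**Proof:** There are finitely many choices for the strata containing the $q_l$. Fix one, and let $W$ be the set of all corresponding tuples

$$(x,\,x-q_1,\dots,x-q_{i-1},\,Q_x).$$

It is bounded, subanalytic, and open in its closure. By uniformization and reduction to normal crossings [2, Theorem 0.1 and Corollary 4.9], $\overline W$ is the image of a compact analytic manifold under an analytic map with the following property. In each of finitely many bounded charts covering the manifold, every component $w$ of the map is either zero or of the form $t^\alpha U(t)$, with $U$, $1/U$ and $\nabla U$ bounded.

Take a preimage $t$ of the given tuple, and differentiate in the bounded direction with coordinates $t_a\ell(|t_a|)$. The derivative of $w$ is

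$$w\,\ell(|t^\alpha|)+O(|w|)=w\,\ell(|w|)+O(|w|),$$

and it is zero when $w=0$. The preimage of $W$ is open, so these derivatives form the velocity of a curve in $W$. That velocity has the form $(e,e-e_1,\dots,e-e_{i-1},\partial_eQ)$ with $e\in T_x$ and $e_l\in T_{q_l}$. Now apply (1.4). □

**Lemma 2.5.** *For each $i$ there is $\Theta_i$ with Lipschitz gradient such that the gradient of $\Phi_i:=\Psi_1+\dots+\Psi_i+\Theta_i$ is tangent on $A_i$.*

**Proof:** Take $\Theta_1=0$. Suppose $\Phi_{i-1}$ has been constructed. Put $\xi:=\nabla\Phi_{i-1}$ and $\nu(x):=Q_x\xi(x)$ for $x\in A_i$, so that $\nu=0$ on $A_{i-1}$. We shall remove $\nu$ by a correction with Lipschitz gradient.

Fix $x\in S_i$, and write $\delta_l=\delta_l(x)$ and $q_l=p_l(x)$ for $l<i$. Take $e,e_l$ from Lemma 2.4 and set

$$v:=\xi(x)-e,\qquad v_l:=\xi(q_l)-e_l\in T_{q_l}.$$

Since $x-q_l\perp T_{q_l}$, formula (2.3) applies. The logarithmic terms cancel, leaving $\|v-v_l\|\le C\delta_l$.

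We next find $C$-Lipschitz tangent fields $V_l$ on $X$ with $\|V_l(x)-v\|\le C\delta_l$, for $l<i$. As $S_1$ is a point, $v_1=0$, and $V_1=0$ works. If $\delta_l\ge\delta_{l-1}/2$, keep $V_l=V_{l-1}$. Otherwise $q_l\in S_l$, and

$$\operatorname{dist}(q_l,A_{l-1})\ge\delta_{l-1}/2,\qquad\|V_{l-1}(q_l)-v_l\|\le C\delta_{l-1}.$$

The field equal to $V_{l-1}$ on $A_{l-1}$ and to $v_l$ at $q_l$ is then $C$-Lipschitz. Its extension by (E) is the required $V_l$. With $V:=V_{i-1}$ we have shown that

$$\xi(x)=e+V(x)+O(\delta_{i-1}).$$

Both $e$ and $V(x)$ lie in $T_x$. Using Lemma 2.2(b) and $(\partial_\tau Q)e=(\partial_eQ)\tau$, we conclude that, for unit vectors $\tau\in T_x$,

$$\|\nu(x)\|\le C\delta_{i-1}(x),\qquad\|(\partial_\tau Q)\xi(x)\|\le C. \tag{2.4}$$

Next, $Q_xQ_{q_l}\tau=-Q_xP_{q_l}\tau=O(\delta_l/\delta_{l-1})$. This follows from Lemma 2.2(a) when $\delta_l<\delta_{l-1}/2$, and it is trivial otherwise. By (2.1), $Q_x\nabla^2\Psi_l(x)\tau=O(1)$ for every $l<i$. Together with (2.4), this shows that $\nu$ is $C$-Lipschitz with respect to arc length in $S_i$.

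We can now verify that, for all $x,y\in A_i$,

$$\|\nu(x)-\nu(y)\|\le C\|x-y\|,\qquad|\langle\nu(x),y-x\rangle|\le C\|x-y\|^2 .$$

If $\|x-y\|<\kappa\delta_{i-1}(x)$, both points lie in $S_i$, and we use Lemma 2.2(c) and (2.4). In the opposite case, (2.4) bounds both $\nu(x)$ and $\nu(y)$ by $C\|x-y\|$.

These are the hypotheses of Whitney's extension theorem [18, Chapter VI] for values $0$ and gradients $\nu$. Hence some $\Theta$ with Lipschitz gradient satisfies $\nabla\Theta=\nu$ on $A_i$. Since $\nabla\Psi_i=0$ on $A_i$, we may take $\Theta_i:=\Theta_{i-1}-\Theta$. □

**Proposition 2.1.** *Let $\mathcal H$ be a finite family of functions analytic on a neighborhood of a closed ball $B\subset\Re^n$. There is a $C^1$ function $\varphi$ such that, for all $h\in\mathcal H$ and $x,y\in B$,*

$$\langle\nabla\varphi(x),\nabla h(x)\rangle=h(x)\,\ell(|h(x)|)+O(|h(x)|), \tag{2.5}$$

$$\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\tfrac12\|y-x\|^2\big(\ell(\|y-x\|)+C\big). \tag{2.6}$$

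**Proof:** Stratify a large ball $X\subset\Re^{n+1}$ so that $B\times\{0\}$ and the graphs over $B$ of all $h\in\mathcal H$ are unions of strata. Let $\Phi:=\Phi_m$ and $\varphi(x):=\Phi(x,0)$. Integration of (2.2) gives (2.6).

By tangency, $\nabla\Phi(x,0)=(\nabla\varphi(x),0)$. The vertical direction is orthogonal to $T_{(x,0)}$, so (2.3) gives

$$\nabla\Phi(x,h(x))=\big(\nabla\varphi(x),\,h(x)\ell(|h(x)|)\big)+O(|h(x)|).$$

This vector is tangent to the graph of $h$, hence orthogonal to $(\nabla h(x),-1)$. This is (2.5). □

## 3. Convergence analysis

Unless stated otherwise, the $f_j$ are analytic near a minimizing rest point $x^*$, and $f(x^*)=0$. We write

$$g(x):=\sum_j\|\nabla f_j(x)\|,\qquad H_j:=\nabla^2f_j(x^*).$$

Take a ball centered at $x^*$ on which $f\ge0$. Let $\varphi$ be given by Proposition 2.1 for the family consisting of $f$, $\|x-x^*\|^2$ and all first partial derivatives of the $f_j$. By (2.5), $\langle\nabla\varphi(x),x-x^*\rangle>0$ for $x\ne x^*$ near $x^*$. Thus $x^*$ is a strict local minimizer of $\varphi$. By (2.5) and (1.4), wherever $g(x)>0$,

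$$\nabla^2f_j(x)\nabla\varphi(x)=\ell(g(x))\nabla f_j(x)+O(g(x)). \tag{3.1}$$

Consider $T$ consecutive epochs, with indices $j_0,\dots,j_{m-1}$, where now $m:=TK$. For $w=(w_0,\dots,w_m)$, define the quadratic form

$$D(w):=\|w_m\|^2-\|w_0\|^2-\frac12\sum_{k<m}\|w_{k+1}-w_k\|^2+\eta\sum_{k<m}\langle w_k,H_{j_k}w_k\rangle .$$

The next result reduces the nonlinear problem to the sign of $D$. The freedom to choose the center $c$ is what leads to exact constants.

**Proposition 3.1.** *Fix $\eta$, $T$ and $M>0$. Let $z^0=x,z^1,\dots,z^m$ be the minor iterates of $T$ epochs, and suppose $g:=g(x)>0$. Let $\|c-x\|\le Mg$ and $0\le p\le\min\{f(c),Mg^2\}$, and put $w_k:=z^k-c$. Then, uniformly as $x\to x^*$,*

$$\varphi(z^m)-\varphi(x)\le\ell(g)\big[D(w)-2T\eta p+o(g^2)\big].$$

**Proof:** Put $y_k:=z^k-x$ and $\Delta_k:=z^{k+1}-z^k$. These vectors and the $w_k$ are $O(g)$. Expand each $\nabla f_{j_k}(z^k)$ about $x$ and use (3.1). Since each index occurs $T$ times,

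$$\langle\nabla\varphi(x),y_m\rangle=-T\eta\langle\nabla\varphi(x),\nabla f(x)\rangle-\eta\,\ell(g)\sum_k\langle\nabla f_{j_k}(x),y_k\rangle+O(g^2).$$

The number $s:=f(x)-f(c)+p$ satisfies $s\le f(x)$ and $|s|=O(g^2)$. The function $t(\ell(t)-C)$ is nonnegative and increasing for small $t\ge0$. Whatever the sign of $s$, (2.5) therefore gives

$$\langle\nabla\varphi(x),\nabla f(x)\rangle\ge2s\,\ell(g)-O(g^2).$$

Combining these relations with (2.6) and (1.4), we get

$$\varphi(z^m)-\varphi(x)\le\ell(g)\Big[\tfrac12\|y_m\|^2+\eta\sum_kE_k-2T\eta p\Big]+O(g^2), \tag{3.2}$$

where $E_k:=2\big(f_{j_k}(c)-f_{j_k}(x)\big)-\langle\nabla f_{j_k}(x),y_k\rangle$.

For $j=j_k$, Taylor's formula yields

$$\begin{aligned}
f_j(z^k)-f_j(x)&=\tfrac12\langle\nabla f_j(x)+\nabla f_j(z^k),y_k\rangle+o(g^2),\\
f_j(c)-f_j(z^k)&=-\langle\nabla f_j(z^k),w_k\rangle+\tfrac12\langle w_k,H_jw_k\rangle+o(g^2).
\end{aligned}$$

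Hence $\eta E_k=\langle\Delta_k,2w_k-y_k\rangle+\eta\langle w_k,H_{j_k}w_k\rangle+o(g^2)$. Both $w_k$ and $y_k$ have increments $\Delta_k$, and $y_0=0$, so

$$\sum_k\langle\Delta_k,2w_k-y_k\rangle=\|w_m\|^2-\|w_0\|^2-\tfrac12\|y_m\|^2-\tfrac12\sum_k\|\Delta_k\|^2 .$$

Substitute this into (3.2). The last term of (3.2) is absorbed because $\ell(g)\to\infty$. □

We say that $x^*$ has the *descent property* if there are $T$, $M$ and $\gamma>0$ for which the following holds. For every $x$ near $x^*$ with $g(x)>0$, and all permitted orderings, one can choose $c$ and $p$ in Proposition 3.1 so that

$$D(w)-2T\eta p\le-\gamma g(x)^2 .$$

**Lemma 3.1.** *If all minimizing rest points in a neighborhood of $x^*$ have the descent property, then $x^*$ is attracting.*

**Proof:** For small $r$ and $\|x-x^*\|<r$, Proposition 3.1 gives

$$\varphi(z^m)\le\varphi(x)-g(x)^2,$$

which is also true when $g(x)=0$. In addition, $\|z^k-x^*\|\le Cr$ and $g(z^k)\le Cg(x)$ for $k\le m$.

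Let $\beta>\varphi(x^*)$ be the minimum of $\varphi$ on $\{r\le\|y-x^*\|\le Cr\}$. The neighborhood $\{\|x-x^*\|<r,\ \varphi(x)<\beta\}$ is invariant under blocks of $T$ epochs. Thus $x^*$ is stable: iterates started close enough to it remain in any prescribed neighborhood. Summation gives $\sum_ig(x^i)^2<\infty$.

An accumulation point $\bar x$ of $\{x^i\}$ is therefore a rest point. By the Łojasiewicz gradient inequality [2], $f$ vanishes at all its stationary points near $x^*$. So, for small $r$, $\bar x$ is a minimizing rest point with the descent property. The argument just given shows that $\bar x$ is stable. As the sequence comes arbitrarily close to $\bar x$, it converges to $\bar x$, together with its minor iterates. □

**Theorem 3.1.** *Let the $f_j$ be analytic near a minimizing rest point $x^*$, with $\nabla^2f_j(x^*)\preceq LI$ for all $j$. If*

$$0<\eta L<1-\cos(\pi/K),$$

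*then $x^*$ is attracting for IGA, uniformly over all choices of the orderings.*

**Proof:** Take $T=1$, $p=0$ and $c=(z^{K-1}+z^K)/2$, so that $w_K=-w_{K-1}$. The first three terms of $D(w)$ then add up to

$$-\|w_0\|^2-\|w_{K-1}\|^2-\tfrac12\sum_{k<K-1}\|w_{k+1}-w_k\|^2 .$$

This is $-\frac14$ times the sum of the squared increments of the $2K$-periodic sequence

$$w_0,\dots,w_{K-1},-w_{K-1},\dots,-w_0,$$

whose mean is zero. By Lemma 1.1,

$$D(w)\le-\big(1-\cos(\pi/K)-\eta L\big)\sum_{k<K}\|w_k\|^2 . \tag{3.3}$$

Moreover,

$$g(x)\le\sum_{k<K}\big(\eta^{-1}\|z^{k+1}-z^k\|+C\|z^k-x\|\big)\le C\max_{k<K}\|w_k\| . \tag{3.4}$$

Thus $x^*$ has the descent property. The hypotheses hold at nearby minimizing rest points with a slightly larger $L$, so Lemma 3.1 applies. □

For the cyclic ordering and large $K$, the stepsize can be about four times larger. We begin with the linear case.

**Lemma 3.2.** *Let $K\ge6$, and let $H_1,\dots,H_K$ be symmetric matrices with $H_j\preceq LI$, $\sum_jH_j\succeq0$ and $\bigcap_j\ker H_j=\{0\}$. If $0<\eta L<1-\cos(2\pi/K)$, then $(I-\eta H_K)\cdots(I-\eta H_1)$ has spectral radius less than one.*

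**Proof:** For small $\eta$ this follows from Theorem 3.1 applied to quadratic forms. By continuity in $\eta$, it suffices to exclude eigenvalues of modulus one throughout the stated range. Put $\lambda:=\eta L<1/2$ and $a:=2\pi/K$.

Such an eigenvalue gives a nonzero complex solution of $y_{k+1}=(I-\eta H_{k+1})y_k$, with $H$ extended periodically, such that $y_{k+K}=e^{\mathrm iK\theta}y_k$. After conjugation if necessary, we may take $0\le\theta\le a/2$. Expand

$$y_k=\sum_{\nu\bmod K}\hat y_\nu e^{\mathrm ik(\theta+\nu a)} .$$

The matrices $N_k:=I-H_{k+1}/L$ are positive semidefinite, and their average is at most $I$. The sequence $N_ky_k=y_k+(y_{k+1}-y_k)/\lambda$ has coefficients $\mu_\nu\hat y_\nu$, where

$$\lambda\mu_\nu=\lambda-1+e^{\mathrm i(\theta+\nu a)},\qquad|\mu_\nu|^2=1+\frac{2(1-\lambda)}{\lambda^2}\big(1-\cos(\theta+\nu a)\big).$$

Let $S:=\frac1K\sum_{k<K}\langle N_ky_k,y_k\rangle=\sum_\nu\mu_\nu\|\hat y_\nu\|^2$. For every unit vector $v$, the Cauchy–Schwarz inequality gives $\frac1K\sum_{k<K}|\langle N_ky_k,v\rangle|\le\sqrt S$. Hence

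$$|\mu_\nu|^2\|\hat y_\nu\|^2\le S\quad\text{for all }\nu, \tag{3.5}$$

and in particular $S>0$. Since $S$ is real,

$$\lambda S=\frac{\operatorname{Re}(e^{-\mathrm i\theta}\lambda S)}{\cos\theta}=\sum_\nu\Big(\lambda-1+\frac{\cos\nu a}{\cos\theta}\Big)\|\hat y_\nu\|^2 . \tag{3.6}$$

Put $s:=1/\cos\theta-1$. The coefficient in (3.6) equals $\lambda+s$ for $\nu=0$ and is less than $s\cos a$ for $\nu=\pm1$. It is negative for the other $\nu$, because $\cos\nu a\le\cos2a\le\cos a\cos\theta$.

If $\theta=0$, then (3.5) and (3.6) force $\hat y_\nu=0$ for $\nu\ne0$. The solution is then constant and lies in every $\ker H_j$, which is impossible.

If $\theta>0$, put $r_\pm:=|\mu_0|^2/|\mu_{\pm1}|^2\le1$. From (3.5) and (3.6),

$$\lambda|\mu_0|^2\le\lambda+s+s(r_++r_-)\cos a,$$

which is equivalent to

$$\frac{2(1-\lambda)}{\lambda}\cos\theta\le1+(r_++r_-)\cos a . \tag{3.7}$$

For $K\ge7$ we have $\lambda<2/5$. The left side then exceeds $3\cos(a/2)\ge4\cos^2(a/2)-1=1+2\cos a$, contradicting (3.7).

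For $K=6$ the left side exceeds $\sqrt3$. On $[0,\pi/6]$ we have $1-\cos(\theta+\pi/3)\ge\frac12+3(1-\cos\theta)$. As $2(1-\lambda)/\lambda^2>4$, this gives $r_+\le1/3$. The right side of (3.7) is then at most $5/3<\sqrt3$, again a contradiction. □

**Theorem 3.2.** *Let $K\ge6$, and let the $f_j$ be analytic near a minimizing rest point $x^*$, with $\nabla^2f_j(x^*)\preceq LI$ for all $j$. If*

$$0<\eta L<1-\cos(2\pi/K),$$

*then $x^*$ is attracting for cyclic IGA.*

**Proof:** For $b=(b_1,\dots,b_K)$, consider the cyclic affine recursion

$$y_0=0,\qquad y_{k+1}=y_k-\eta(b_{j_k}+H_{j_k}y_k).$$

We claim that there are $T$ and a linear map $b\mapsto\bar y$ for which $D(y-\bar y)$ is a negative definite form in $b$. Both the recursion and $D$ split along $\mathcal N:=\bigcap_j\ker H_j$ and $\mathcal N^\perp$, so we treat these subspaces separately.

On $\mathcal N$, take $\bar y=y_m$. Then $D(y-\bar y)\le-\frac12T\eta^2\sum_j\|b_j\|^2$.

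On $\mathcal N^\perp$, Lemma 3.2 shows that the recursion, with its initial value left free, has a unique $K$-periodic solution. Let $\bar y$ be the mean of that solution. Then $y_k-\bar y=u_k+e_k$, where $u$ is periodic with mean zero and $e$ solves the homogeneous recursion. Thus $\|e_k\|\le C\zeta^k\|e_0\|$ for some $\zeta<1$. Write $\|u\|^2:=\sum_{k<K}\|u_k\|^2$. By Lemma 1.1,

$$D(u)\le-T\gamma_0\|u\|^2,\qquad\gamma_0:=1-\cos(2\pi/K)-\eta L>0 .$$

Since $\eta H_{j_k}e_k=e_k-e_{k+1}$, telescoping gives $D(e)=\frac12(\|e_m\|^2-\|e_0\|^2)$. By the geometric decay of $e$, the mixed terms of $D(u+e)$ are at most $C\|u\|\|e_0\|$, with $C$ independent of $T$. For large $T$, therefore,

$$D(u+e)\le-T\gamma_0\|u\|^2+C\|u\|\|e_0\|-\tfrac14\|e_0\|^2,$$

and this is negative unless $u=0$ and $e_0=0$. In that case $y$ is constant, hence zero, and $b=0$. The claim follows.

Fix such a $T$ and take $b_j=\nabla f_j(x)$. The true minor iterates satisfy $z^k-x=y_k+o(g(x))$ for $k\le m$, as $x\to x^*$. The choice $c=x+\bar y$, $p=0$ thus establishes the descent property. The hypotheses persist at nearby minimizing rest points, and Lemma 3.1 completes the proof. □

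Both thresholds are optimal, even among problems that satisfy (1.3) for some $\rho$.

**Theorem 3.3.** *Suppose that either*

*(a) $K\ge2$, $\eta L>1-\cos(\pi/K)$, and the ordering is reversed after each epoch; or*

*(b) $K\ge3$, $\eta L>1-\cos(2\pi/K)$, and the ordering is cyclic.*

*Then there are quadratic forms $f_j$ on $\Re^2$, with $\|\nabla^2f_j\|\le L$ and with strongly convex sum, for which IGA is unbounded from almost every starting point.*

**Proof:** Let $P=2K$ in case (a) and $P=K$ in case (b). Put $\theta:=2\pi/P$ and $b_k:=\cos(\theta(k-\frac12))$. Choose $L'<L$ such that $\lambda:=\eta L'\in(1-\cos\theta,2)$, and define

$$f_j(u,v):=\tfrac12L'u^2+\varepsilon b_juv+\tfrac12\varepsilon^3v^2 .$$

For small $\varepsilon>0$ the Hessians have norm at most $L$. The sum is strongly convex because $b_1+\dots+b_K=0$. In case (a) we have $b_{2K+1-k}=b_k$, so in both cases the $k$th step uses the coefficient $b_k$.

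At $\varepsilon=0$, the matrix of $P$ steps is $\operatorname{diag}((1-\lambda)^P,1)$. Its simple eigenvalue $1$ and the corresponding eigenvector vary analytically with $\varepsilon$. Over one period, the associated solution has $v_k=1+O(\varepsilon^2)$ and $u_k=\varepsilon s_k+O(\varepsilon^2)$, where $s$ is the periodic solution of

$$s_{k+1}=(1-\lambda)s_k-\eta b_k .$$

This solution is a nonzero sinusoid of frequency $\theta$, so $\sum_ks_{k+1}s_k=\cos\theta\sum_ks_k^2$ over a period. Summing the increments of $v$, we find that the eigenvalue equals

$$1-\varepsilon^2\eta\sum_kb_ks_k+O(\varepsilon^3)=1+\varepsilon^2(\lambda-1+\cos\theta)\sum_ks_k^2+O(\varepsilon^3).$$

It exceeds one for small $\varepsilon$. □

The following remarks show that the other hypotheses are needed as well.

*Remark 3.1.* Finite smoothness gives no positive threshold, even when $f$ is a convex polynomial. Let $n=1$, $K=3$, let $q\ge3$ be an integer, and put

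$$f_j'(v)=v^{2q-1}+v^q\cos\theta_j,\qquad\theta_j:=1/v+2\pi j/3,\qquad f_j(0)=f_j'(0)=0.$$

The $f_j$ are as many times differentiable as we wish if $q$ is large, and $f(v)=3v^{2q}/(2q)$. We have $f_k''=v^{q-2}\sin\theta_k+O(v^{q-1})$ and $\sum_{j<k}\sin\theta_k\cos\theta_j=\sqrt3/4$. A cyclic epoch therefore maps a small $v>0$ to

$$v-\eta f'(v)+\eta^2\sum_{j<k}f_k''(v)f_j'(v)+O(v^{3q-4})=v+\tfrac{\sqrt3}4\eta^2v^{2q-2}+O(v^{2q-1}).$$

The origin repels such points for every $\eta>0$. In particular, a Łojasiewicz inequality for $f$ alone would not suffice.

*Remark 3.2.* Sampling with replacement gives no positive threshold either. Take three anticommuting symmetric $4\times4$ matrices $J_a$ with $J_a^2=I$, and the six functions $\pm\frac12\langle x,J_ax\rangle$. By Lemma 3.2, cyclic IGA converges to $0$ for all $\eta<1/2$.

For a unit vector $x$, the vectors $J_ax$ are orthonormal, so $\sum_a\langle x,J_ax\rangle^2\le1$. Under independent uniform sampling, concavity of the logarithm bounds the expected increment of $\ln\|x\|^2$ from below:

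$$\tfrac16\sum_a\ln\big((1+\eta^2)^2-4\eta^2\langle x,J_ax\rangle^2\big)\ge\tfrac13\ln\big((1+\eta^2)^2(1-\eta^2)\big)>0 .$$

The increments are bounded. Hence, for the same stepsizes, the iterates diverge almost surely from every $x^0\neq0$.

*Remark 3.3.* Theorem 3.2 is false for $2\le K\le5$. In the spirit of the frame example of Recht and Ré [14], let $H_j=U^j\operatorname{diag}(1,-1)U^{-j}$, where $U$ is the rotation by $\pi/K$. Then $\sum_jH_j=0$, and the epoch matrix is similar to $-[U^{-1}\operatorname{diag}(1-\eta,1+\eta)]^K$. The matrix in brackets has trace $2\cos(\pi/K)$ and determinant $1-\eta^2$. It has an eigenvalue larger than one when $\eta>2\sin(\pi/(2K))$, and this bound is below $1-\cos(2\pi/K)$ for $2\le K\le5$.

We finally return to (1.3) and determine how much a known growth constant enlarges the stepsize.

**Theorem 3.4.** *Let $\rho\ge3$ and $R:=\min\{\sqrt\rho,K\}$.*

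*(a) Suppose that, near a minimizing rest point $x^*$, the $f_j$ are analytic, $\|\nabla^2f_j\|\le L$, and (1.3) holds. If $0<\eta\le1/(3KLR)$, then $x^*$ is attracting for arbitrary orderings.*

*(b) There is an absolute constant $C_0$ such that, whenever $\eta\ge C_0/(KLR)$, some quadratic problem satisfies the assumptions on the $f_j$ in (a) while cyclic IGA is unbounded from almost every starting point.*

**Proof:** (a) If $R=K$, use Theorem 3.1 and $1-\cos(\pi/K)\ge2/K^2$. So let $R=\sqrt\rho$.

For $c$ near $x^*$ with $f(c)>0$, put $t:=\sqrt{KLf(c)/\rho}$ and minimize $f(y)+t\|y-c\|$ over a fixed small closed ball about $x^*$. A minimizer satisfies $\|y-c\|\le f(c)/t$, so it is interior, and $\|\nabla f(y)\|\le t$. Since $g$ is $KL$-Lipschitz, $g(c)\le\rho t+KLf(c)/t$. Consequently

$$p:=\frac{g(c)^2}{4\rho KL}\le f(c),$$

and this also holds when $f(c)=0$.

Choose $T$ and $c$ as in the proof of Theorem 3.1, and let $W:=\max_{k<K}\|w_k\|$. Bounding $W$ by the total length of the epoch gives $W\le\eta g(c)+\eta KLW$, so $W\le\frac32\eta g(c)$. Therefore

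$$\eta L\sum_{k<K}\|w_k\|^2\le9\eta^3K^2L^2\rho\,p\le\eta p .$$

By (3.3) and (3.4), $D(w)-2\eta p\le-\gamma g(x)^2$ for some $\gamma>0$. The same holds at nearby minimizing rest points, and Lemma 3.1 applies.

(b) We may multiply all $f_j$ by a constant. It is therefore enough to give an unstable example with Hessian norms at most $2$ at a single stepsize $\eta=O(1/(KR))$. For $K<48$, take $f_j=\frac12\|x\|^2$ and $\eta=3$.

For $K\ge48$, let $q:=\lfloor K/6\rfloor\ge\max\{8,K/7\}$. Identify $\Re^2$ with $\mathbb C$, and consider the reflections $J_az:=e^{2\pi\mathrm ia/3}\bar z$, $a=1,2,3$, whose sum is zero. Use the Hessians $J_a+\mu I$ in six blocks of length $q$, in the order $a=1,2,3,3,2,1$. Let the remaining functions vanish. Then (1.3) holds with constant $1+1/\mu$.

A block acts as $\alpha I-\beta J_a$, where $\alpha\pm\beta=(1-\eta\mu\pm\eta)^q$. The epoch matrix is $\Gamma^\top\Gamma$, where $\Gamma$ is the product of the first three blocks. Write $\Gamma z=Az+B\bar z$. Since $\sum_aJ_a=0$, we have $|B|=\beta^3$. Also $|A|^2-|B|^2=\det\Gamma=(\alpha^2-\beta^2)^3$. For the parameters below $\alpha\ge\beta\ge0$, and thus

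$$\|\Gamma\|=|A|+|B|\ge(\alpha^2-\beta^2)^{3/2}+\beta^3 .$$

If $R<20$, take $\mu=1/2$ and $\eta=5/q$. Then $\alpha+\beta\ge7/2$ and $\alpha-\beta\le1$, so $\beta>1$.

If $R\ge20$, take $\mu=2/R^2$ and $\eta=t/q$ with $t=20/R$. Then $\beta\ge t(1-t\mu)\ge0.9t$, and Bernoulli's inequality gives

$$(\alpha^2-\beta^2)^{3/2}\ge1-3t\mu-\frac{3t^2}{2q}\ge1-0.54\,t^3 .$$

In both cases $1+1/\mu\le\rho$ and $\|\Gamma\|>1$. □

## 4. Concluding remarks

At a local minimizer of an analytic finite sum, stationarity of all the partial functions is enough for exact convergence of IGA with a constant stepsize. The worst-case threshold depends only on $K$ and on an upper curvature bound. For large $K$ it behaves like $2\pi^2/(K^2L)$ with a fixed order and like $\pi^2/(2K^2L)$ with arbitrary orders. Reversing the order after every epoch attains the worst case.

The results are local, and the proof does not estimate the size of the neighborhood of attraction. They also do not cover saddle points of $f$, which the growth condition of [17] permits. We have not settled the case of equality in the thresholds, the exact cyclic threshold for $2\le K\le5$, or whether uniformly random reshuffling admits a larger threshold when convergence is required only with high probability.

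## References

1. P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," SIAM Journal on Optimization, vol. 16, pp. 531–547, 2005.
2. E. Bierstone and P.D. Milman, "Semianalytic and subanalytic sets," Publications Mathématiques de l'IHÉS, vol. 67, pp. 5–42, 1988.
3. J. Bolte, T. Le, E. Moulines, and E. Pauwels, "Inexact subgradient methods for semialgebraic functions," arXiv:2404.19517, 2024.
4. C. Fan, C. Thrampoulidis, and M. Schmidt, "Fast convergence of random reshuffling under over-parameterization and the Polyak–Łojasiewicz condition," in Proceedings of ECML PKDD, 2023.
5. K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," Monatshefte für Mathematik, vol. 59, pp. 73–90, 1955.
6. L. Lai and M. Song, "On the diameter of subgradient sequences in o-minimal structures," arXiv:2511.06868, 2025.
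7. X. Li, A. Milzarek, and J. Qiu, "Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality," SIAM Journal on Optimization, vol. 33, pp. 1092–1120, 2023.
8. Z.-Q. Luo, "On the convergence of the LMS algorithm with adaptive learning rate for linear feedforward networks," Neural Computation, vol. 3, pp. 226–245, 1991.
9. K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in Advances in Neural Information Processing Systems 33, 2020.
10. T. Mostowski, "Lipschitz equisingularity," Dissertationes Mathematicae, vol. 243, 1985.
11. N. Nguyen and G. Valette, "Lipschitz stratifications in o-minimal structures," Annales Scientifiques de l'École Normale Supérieure, vol. 49, pp. 399–421, 2016.
12. A. Parusiński, "Lipschitz properties of semi-analytic sets," Annales de l'Institut Fourier, vol. 38, no. 4, pp. 189–213, 1988.
13. A. Parusiński, "Lipschitz stratification of subanalytic sets," Annales Scientifiques de l'École Normale Supérieure, vol. 27, pp. 661–696, 1994.
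14. B. Recht and C. Ré, "Toward a noncommutative arithmetic-geometric mean inequality: Conjectures, case-studies, and consequences," in Proceedings of the 25th Conference on Learning Theory, 2012.
15. M. Schmidt and N. Le Roux, "Fast convergence of stochastic gradient descent under a strong growth condition," arXiv:1308.6370, 2013.
16. S.L. Smith, B. Dherin, D.G.T. Barrett, and S. De, "On the origin of implicit regularization in stochastic gradient descent," in International Conference on Learning Representations, 2021.
17. M.V. Solodov, "Incremental gradient algorithms with stepsizes bounded away from zero," Computational Optimization and Applications, vol. 11, pp. 23–35, 1998.
18. E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press: Princeton, NJ, 1970.
19. P. Tseng, "An incremental gradient(-projection) method with momentum term and adaptive stepsize rule," SIAM Journal on Optimization, vol. 8, pp. 506–531, 1998.
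20. L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," Duke Mathematical Journal, vol. 84, pp. 497–540, 1996.
21. S. Vaswani, F. Bach, and M. Schmidt, "Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron," in Proceedings of AISTATS, 2019.
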